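# The Sharp Sample Distance of a Chaotic Sequence: Independence, Reconstruction and Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chaotic measurement matrices are filled with every $d$-th value of a chaotic sequence, and these values are usually assumed to be independent. We determine when this assumption is true. Consider an exact stationary orbit of a system with a Sinai–Ruelle–Bowen (SRB) measure and the Kolmogorov property, in a setting that covers $C^2$ diffeomorphisms and products of Chebyshev maps. Let $h$ be the sum of its positive Lyapunov exponents, and read one scalar observable at resolution $2^{-b}$. For almost every smooth observable there is a sharp transition, as $b\to\infty$, at the sample distance $d^*=b\ln 2/h$. Above $(1+\eta)d^*$, each sample is asymptotically independent of the entire past in total variation. Below $(1-\eta)d^*$, a bounded window of samples recovers the full state with high probability, even at the skipped times. No mixing rate is assumed. We also treat support recovery with the Chebyshev chaotic matrix, for fixed sparsity $K$ and amplitudes bounded above and below. There the best first-order rate is attained from the smaller distance $d^*/K$ onward, and not before.

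**Keywords:** compressed sensing; chaotic sequence; sample distance; Lyapunov exponents; entropy; delay reconstruction

## 1. Introduction

Compressed sensing (CS) recovers a $K$-sparse vector $s\in\mathbb R^N$ from $M<N$ measurements $\Phi s$ [1]. Matrices $\Phi$ with independent entries perform well but are costly to store. A common substitute is to iterate a chaotic map, keep one value in every $d$, and fill $\Phi$ with the retained values [2]. The generation cost is proportional to the sample distance $d$.

The distance has been chosen by statistical tests and moment calculations. For the Logistic map these suggest $d=15$ [2,3]. Yi, Cui, Miao and Wu [4] obtain the same moment identities from the Chebyshev map of order 8 with $d=5$, and they attribute the saving to its larger Lyapunov exponent. They then prove the restricted isometry property under the assumption that the samples are independent. Their work raises two questions. What law connects the Lyapunov exponents to the sample distance? How much of that distance does sparse recovery need?

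Exact states of an orbit are never independent, so the first question must be asked at a finite resolution $2^{-b}$. We measure dependence as follows.

**Definition 1.** Let $\operatorname{TV}$ denote the total variation distance between laws, with values in $[0,1]$. For random variables $A$ and $B$, let $\beta(A;B)$ be the distance between their joint law and the product of their marginal laws.

Physicists have a heuristic answer. Casdagli et al. [5] argued that a high-dimensional chaotic system can appear random to a scalar observer. Using the resolution-dependent entropy of [6], Olbrich and Kantz [7] and Falcioni et al. [8] placed the crossover for one observed variable near the scale $e^{-h}$, where $h$ is the Kolmogorov–Sinai entropy per sample. A counting argument shows that this much entropy is necessary for independence. It does not show that one smooth observable can extract all of it.

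The rigorous results known to us concern other limits. At fixed resolution, the Kolmogorov property gives independence as $d\to\infty$, with no rate [9]. Delay embedding theorems give reconstruction at a fixed delay from exact data [10–12]. Data-rate theorems relate state estimation to entropy, but allow an encoder designed for the system and given access to its full state [13].

This paper makes two contributions:

- Under the dynamical hypotheses of Section 2.1, and for almost every smooth observable, we prove that $d^*=b\ln2/h$ is asymptotically the threshold both for independence and for reconstruction. This establishes the predicted crossover at the level of its exponent.
- For the Chebyshev matrix of [4], fixed sparsity and amplitudes in a fixed range, we find the optimal support recovery rate up to an additive $O(\ln b)$. No independence assumption is used.

Section 2 states the sample distance theorem. Section 3 treats measurement matrices. Section 4 discusses examples and limitations, and Section 5 concludes. The longer proofs are in the appendices.

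## 2. Chaotic Sequences and Sample Distance

### 2.1. Chaotic Sequences and Their Internal Randomness

Let $X\subset\mathbb R^D$ be compact. Let $T$ be Lipschitz on a neighborhood of $X$, with $T(X)\subset X$. Let $\mu$ be an ergodic invariant probability measure on $X$, and suppose that $T$ is differentiable $\mu$-almost everywhere. Write $(x_k)_{k\in\mathbb Z}$ for the stationary orbit, so that $x_{k+1}=Tx_k$ and $x_k\sim\mu$.

Let $\lambda$ be the largest Lyapunov exponent and $\chi$ the smallest positive one. Entropy $H$ and mutual information $I$ are measured in nats. We make two assumptions.

**(H1)** The Kolmogorov–Sinai entropy $h$ is positive and equals the sum of the positive Lyapunov exponents, counted with multiplicity. In particular, $h\ge\lambda$.

**(H2)** There is an increasing family of $\sigma$-algebras $\mathcal F_k$ on the orbit space, each the time shift of $\mathcal F_0$, with these properties.

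- **(a)** The intersection $\bigcap_k\mathcal F_k$ is trivial. Also $\mathcal F_{k+1}=\mathcal F_k\vee\sigma(\zeta_k)$, where the $\zeta_k$ are the time shifts of a discrete variable with $H(\zeta_0)<\infty$ and $H(\zeta_0\mid\mathcal F_0)=h$.
- **(b)** Given $\mathcal F_0$, the law of $x_0$ is absolutely continuous on an immersed $C^1$ manifold of positive dimension.
- **(c)** If $(x'_k)$ is a conditionally independent copy of the orbit given $\mathcal F_0$, then $\limsup_{k\to\infty}k^{-1}\ln|x_{-k}-x'_{-k}|\le-\chi$ almost surely.

For the Chebyshev map $x\mapsto\cos(q\arccos x)$ of integer order $q\ge2$, take the arcsine measure. Let $\zeta_k$ be the monotone branch containing $x_k$, and let $\mathcal F_k=\sigma(\zeta_j:j<k)$. The $\zeta_k$ are independent and uniform, and $x_0$ is independent of $\mathcal F_0$. Inverse branches contract the angle by $1/q$. Thus both hypotheses hold with $h=\ln q$. The same construction covers the full Logistic and Tent maps, and finite products of all these maps.

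The hypotheses also hold for every SRB measure with the Kolmogorov property of a $C^2$ diffeomorphism of a compact manifold. Embed the manifold in $\mathbb R^D$ and extend $T$ by a tubular retraction. By Ledrappier and Young [14], such a measure satisfies (H1). They also provide an increasing partition subordinate to the unstable manifolds, whose entropy is $h$ and whose tail is the Pinsker algebra. This partition generates $\mathcal F_0$. Let $\zeta_0$ be the rank of the $\mathcal F_1$-atom in order of decreasing conditional probability. Then $E\ln\zeta_0\le h$, so $H(\zeta_0)<\infty$. The Kolmogorov property is automatic for a weakly mixing SRB measure without zero exponents [15].

### 2.2. Typical Observables

Some observables, such as constants, must be excluded. We do this by an arbitrarily small smooth perturbation.

Let $\Omega$ range over the half-open dyadic cubes of side at most 1 that meet $X$. Choose a smooth function $\psi_\Omega$ equal to 1 near $\overline\Omega$ and supported in the concentric triple $3\Omega$. Choose $c_\Omega>0$ with $\sum_\Omega c_\Omega\|\psi_\Omega\|_{C^k}<\infty$ for every $k$. For any $f_0\in C^1(\mathbb R^D)$, put

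$$f(z)=f_0(z)+\sum_\Omega c_\Omega\psi_\Omega(z)\bigl(v_\Omega^0+\langle v_\Omega,z\rangle\bigr),\tag{1}$$

where $v_\Omega^0\in\mathbb R$ and $v_\Omega\in\mathbb R^D$ are independent standard Gaussians.

"For almost every $f$" means almost surely in (1), for each choice of $f_0$. This is a form of prevalence [16]. Once drawn, $f$ is fixed. The symbols $P,E$ refer to the orbit, and $P_f,E_f$ refer to (1).

### 2.3. Statistical Property and Sample Distance

Put $\varepsilon=2^{-b}$ and $L=b\ln2$. The sampled states and the recorded samples are

$$u_j=x_{jd},\qquad Z_j=\lfloor 2^bf(u_j)\rfloor.$$

Write $Z_{<0}=(Z_{-1},Z_{-2},\dots)$ and $\beta(b,d)=\beta(Z_0;Z_{<0})$. Let $\Delta_n(b,d)$ be the total variation distance between $(Z_1,\dots,Z_n)$ and $n$ independent copies of $Z_1$. Let $\bar H(b,d)$ be the entropy rate of $(Z_j)$.

**Theorem 1.** *Assume (H1) and (H2), and fix $\eta\in(0,1)$. For almost every $f$, the following hold as $b\to\infty$.*

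**(i) Independence.** *We have $\beta(b,d)\to0$, uniformly over $d\ge(1+\eta)L/h$.*

**(ii) Reconstruction.** *For each $\alpha>0$ there is an integer $n$ with the following property. For all large $b$ and all $1\le d\le(1-\eta)L/h$, there are functions $\hat x_0,\dots,\hat x_{d-1}$ of $Z_{-n},\dots,Z_n$, with values in $X$, such that*

$$P\Bigl(\max_{0\le k<d}|\hat x_k-x_k|>2^{-\eta b/2}\Bigr)\le\alpha.$$

**(iii) Sharpness.** *In the range of (ii), $\Delta_n(b,d)\to1$ uniformly for each $n>D/\eta$. In the range of (i), there is $c>0$ such that, for large $b$, all estimators based on the entire sequence $(Z_j)$ satisfy $d^{-1}\sum_{k<d}E|\hat x_k-x_k|\ge c$.*

**(iv) Entropy.** *Uniformly over $d\ge1$,*

$$\bar H(b,d)=(1+o(1))\min\{b\ln2,\;dh\}.$$

**Proof.** See Appendices A–C. □

The main difficulty is (i) when there are several positive exponents. For $L/h<d<L/\lambda$, a state known to precision $\varepsilon$ still predicts the next sampled state. Independence must then come from the projection to one dimension.

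We use Kaufman's method for projections of measures [17], whose form for typical smooth maps appears in [18]. It cannot be applied directly to the law of the state given the past, because that law depends on $f$. We overcome this by localizing the perturbation and proving that the information carried by the past about upcoming orbit symbols contracts.

## 3. Construction of Chaotic Measurement Matrices and Recovery Analysis

### 3.1. Construction of the Measurement Matrix

Draw $x_0$ from $\mu$ and fill an $M\times N$ matrix $\Phi$, in any fixed order, with $\varepsilon Z_1,\dots,\varepsilon Z_{MN}$. Let $\Phi^{\rm iid}$ have independent entries with the same marginal law.

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold for almost every $f$ as $b\to\infty$.*

*If $d\ge(1+\eta)L/h$, then $\operatorname{TV}(\Phi,\Phi^{\rm iid})\to0$ for fixed $M,N$. Moreover, the matrices can be coupled so that the expected fraction of unequal entries tends to zero, uniformly in $M$ and $N$.*

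*If $d\le(1-\eta)L/h$ and $MN>D/\eta$, then $\operatorname{TV}(\Phi,\Phi^{\rm iid})\to1$.*

**Proof.** Successively couple the conditional law of each sample, given its predecessors, maximally with its marginal law. The second coordinates are independent, and each pair disagrees with probability at most $\beta(b,d)$. Apply parts (i) and (iii) of Theorem 1. □

### 3.2. Recovery Analysis

We now consider the Chebyshev matrix of [4], without its normalizing factor. Let $q\ge2$ be an integer, let $Q=q^d$, and let $\phi$ be uniform on $[0,2\pi)$. Set

$$\Phi_{ij}=\cos\bigl(Q^{(j-1)M+i-1}\phi\bigr).\tag{2}$$

Fix $K\ge1$ and $\kappa\ge1$. The signal $s$ has exactly $K$ nonzero entries, with magnitudes in $[1/\kappa,\kappa]$. The matrix is now exact, and the measurements are quantized: $y=\lfloor2^b\Phi s\rfloor$. A decoder knows $\phi,K,\kappa$ and may be randomized.

Call $R>0$ *achievable* if, for $N=\lfloor e^{RM}\rfloor$ and $M\to\infty$, some decoder satisfies

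$$\sup_sP(\text{the decoded support differs from }\operatorname{supp}s)\to0.$$

Let $R^*$ be the supremum of the achievable rates, or zero if there are none. The optimal number of measurements is then asymptotic to $\ln N/R^*$.

**Theorem 2.** *There is $C=C(K,\kappa)$ such that, for all $b,d\ge1$ and $q\ge2$, the matrix (2) satisfies*

$$\Bigl|R^*-\min\Bigl\{\frac{b\ln2}{K},\;d\ln q\Bigr\}\Bigr|\le C\ln(b+1).$$

*No matrices with entries in $[-1,1]$ achieve a rate above $b\ln2/K+C$.*

A measurement is a scalar observable of $K$ Chebyshev systems, whose exponents add to $K\ln q$. This observable is not of the form (1), so we need a separate estimate.

**Lemma 1.** *Let $1\le k\le K$, let $|w_j|\in[1/\kappa,\kappa]$, and let $\phi_1,\dots,\phi_k$ be independent uniform angles. The stationary ergodic sequence $\lfloor2^b\sum_jw_j\cos(Q^i\phi_j)\rfloor$, $i\ge0$, has entropy rate at least*

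$$h_k=\min\{L,k\ln Q\}-C\ln(b+1).$$

**Proof.** See Appendix D. □

**Proof of Theorem 2.** For the upper bounds, take a uniform random support and nonzero entries equal to 1. For an achievable $R$, Fano's inequality gives $(1-o(1))KRM\le H(y)$. Bounded entries give $H(y)\le M(L+C)$.

Choose $l$ with $2\pi Q^{-l}\le\varepsilon$. A column of (2) is determined to within $\varepsilon$ by the first $M+l$ base-$Q$ digits of its initial angle divided by $2\pi$. Thus $y$ has at most $Q^{K(M+l)}C^M$ possible values. This gives $R\le\ln Q+C$.

For the lower bound we use the multiple-access viewpoint of Jin, Kim and Rao [19]. The decoder keeps the first $M$ digits of each column's normalized angle and appends fresh independent digits. The retained digit blocks are disjoint, so the new columns are independent. Let $\Phi'$ consist of their first $M'=M-l$ rows. On these rows, $|\Phi'_{ij}-\Phi_{ij}|\le\varepsilon$.

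For given weights, call a word of length $M'$ *typical* if its probability under the process of Lemma 1 is at most $e^{-M'(h_k-1)}$. Consider all $K$-sparse candidates $s'$ whose nonzero entries lie in a fixed finite $\varepsilon$-net of the allowed amplitudes. Accept $s'$ if both conditions hold:

- $\|\varepsilon y-\Phi's'\|_\infty\le C\varepsilon$ on the first $M'$ rows.
- For every nonempty $J\subset\operatorname{supp}s'$, the word $\lfloor2^b\Phi's'_J\rfloor$ is typical. Here $s'_J$ is the restriction of $s'$ to $J$.

By the Shannon–McMillan theorem, the net approximation of $s$ is accepted with probability tending to one, uniformly in $s$.

Suppose that $J=\operatorname{supp}s'\setminus\operatorname{supp}s$ has size $k\ge1$. Acceptance forces $\|\Phi'(s-s')\|_\infty\le C\varepsilon$. Given the columns of $\Phi'$ outside $J$, this leaves at most $C^M$ values for $\lfloor2^b\Phi's'_J\rfloor$. The acceptance probability is therefore at most $C^Me^{-M'(h_k-1)}$.

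There are $O(N^k)$ such candidates. With probability tending to one, none is accepted if $kR<h_k-C$ for every $k\le K$. This gives the lower bound. □

## 4. Results and Discussion

**Case 1. One positive exponent.** Here $d^*=b\ln2/\lambda$, so the governing quantity is $d\lambda$. The distances used in [2–4] agree with this law, since $15\ln2=5\ln8$.

For the Chebyshev map with $f(x)=x$, sufficiency is elementary. Given $x_d$, the angle of $x_0$ can be taken uniform on $q^d$ equally spaced points of the circle. Each quantizer cell corresponds to at most two arcs. Hence $\Delta_n\le n2^{b+1}q^{-d}$.

**Case 2. Several positive exponents.** The largest exponent now overestimates the required distance by the factor $h/\lambda$. For $D$ Chebyshev maps of order $q$ running in parallel, a typical observable has $d^*=b/(D\log_2q)$. The time per sample falls by a factor $D$, while the total number of scalar iterations is unchanged. An observable of only one coordinate gains nothing, so the exceptional set in Theorem 1 contains nonconstant functions.

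**Case 3. Sparse recovery.** For fixed $K,q,\kappa$ and large $b$, Theorem 2 shows that the Chebyshev matrix attains the best first-order rate exactly when $d\ge(1-o(1))b/(K\log_2q)$. Requiring independent entries at the same resolution costs $K$ times as many iterations.

These results concern exact orbits started from the invariant measure. They do not cover rounding inside the iteration. Theorem 1 gives no rate of convergence and does not describe the window $d=(1+o(1))d^*$. The decoders are not claimed to be computationally efficient.

## 5. Conclusions

Under (H1) and (H2), a typical smooth observable extracts entropy from a chaotic system until the resolution is exhausted. Its samples determine the orbit when $dh$ is below $b\ln2$ by a fixed factor, and become independent when it is above by a fixed factor. This identifies the asymptotic range of validity of the independence assumption for chaotic measurement matrices. For the Chebyshev matrix at fixed sparsity $K$, support recovery at the best first-order rate needs only a fraction $1/K$ of that distance.

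## Appendix A. Dynamical Estimates

This appendix uses only (H1). Throughout the appendices, $C$ denotes constants independent of $b$ and $d$.

**Lemma A1.** *For each $\lambda'>\lambda$ there is an almost everywhere finite function $C(x)$ such that*

$$|T^kx-T^ky|\le C(x)e^{\lambda'k}|x-y|\qquad(y\in X,\ k\ge0).$$

**Proof.** Choose $m$ with $\int\ln^+\|(T^m)'\|\,d\mu<m\lambda'$. For small $r$, dominated convergence shows that

$$g(x)=\ln^+\sup_{y\in X,\ 0<|y-x|\le r}\frac{|T^mx-T^my|}{|x-y|}$$

also has integral below $m\lambda'$.

The Birkhoff limits of $g$ along the $m$ residue classes have mean $\int g\,d\mu$. Hence, for almost every $x$, some $j<m$ satisfies

$$\sum_{i<l}g(T^{j+im}x)\le\lambda'ml+O_x(1)\qquad(l\ge0).$$

Induction gives the claimed bound whenever its right side is at most $r$. In the remaining case it follows after multiplying $C(x)$ by $1+\operatorname{diam}(X)/r$. □

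**Lemma A2.** *Let $0<h'<h$ and $\lambda'>\lambda$. There is a finite grid partition with $\mu$-null boundaries whose symbol sequence $\omega_k$, the cell of $x_k$, has entropy rate above $h'$. There is also an almost everywhere finite $\Gamma\ge0$ such that, for every $k\ge0$:*

- **(a)** *If $y\in X$ and $|x-y|\le e^{-\lambda'k-\Gamma(x)}$, then $x$ and $y$ have the same first $k$ symbols.*
- **(b)** *The conditional probability $p_k^*$ of the realized word $\omega_{[0,k)}$, given $\omega_{\ge k}$, is at most $e^{\Gamma(x_0)-h'k}$.*

**Proof.** Every sufficiently fine grid has entropy rate above $h'$. Fix $0<\gamma<\lambda'-\lambda$ and translate such a grid at random. By Borel–Cantelli and Fubini, some translate satisfies, almost surely,

$$\operatorname{dist}(x_k,\text{grid})\ge c(x_0)e^{-\gamma k}\qquad(k\ge0)$$

with $c(x_0)>0$. Lemma A1 with exponent $\lambda'-\gamma$ gives (a).

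By the chain rule, $-\ln p_k^*$ is a Birkhoff sum of $-\ln P(\omega_0\mid\omega_{\ge1})$. The mean of this function exceeds $h'$, which gives (b). □

We record two consequences. Let $G=\{\Gamma\le g\}$ for a constant $g$. For each word $w$ of length $k$, part (b) gives

$$P(x_0\in G,\ \omega_{[0,k)}=w\mid\omega_{\ge k})\le e^{g-h'k}.\tag{A1}$$

The points of $G$ in a ball of radius $r$ share their first $\ln(1/r)/\lambda'-O(1)$ symbols. Use at most $d$ of these symbols and apply (A1) successively at times $0,d,\dots,(n-1)d$. For any balls $\mathbb B_j$ of radii $r_j$,

$$P(u_j\in G\cap\mathbb B_j\text{ for }0\le j<n)\le C\prod_{j<n}\max\{r_j^{h'/\lambda'},e^{-dh'}\}.\tag{A2}$$

Next, suppose $x_0\in G$ and $|x_0-x_l|\le e^{-\lambda'k-g}$ for a given $l\ge1$. Then $\omega_i=\omega_{i+l}$ for $0\le i<k$. These equations determine $\omega_{[0,k)}$ from $\omega_{\ge k}$, so the event has probability at most $e^{g-h'k}$. Letting $k$ and then $g$ grow gives

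$$\lim_{r\to0}\ \sup_{l\ge1}P(|x_0-x_l|\le r)=0.\tag{A3}$$

The next estimate follows the counting argument for Ruelle's inequality [20].

**Lemma A3.** *Fix $n$ and a Lipschitz $f$. For $d\le L/h$ there are probability vectors $\pi$ such that, uniformly in $d$,*

$$E\bigl(-\ln\pi(Z_0,\dots,Z_{n-1})-DL-ndh\bigr)_+=o(L).$$

**Proof.** Let $V(x)$ be the dyadic cube of side $\varepsilon$ containing $x$. Let $\mathcal N_m(x)$ count the cubes of that size meeting $T^m(V(x)\cap X)$. For fixed $m$, this count is bounded uniformly in $x$ and $\varepsilon$. At a point of differentiability,

$$\limsup_{\varepsilon\to0}\mathcal N_m(x)\le C_D\prod_i\max\{1,s_i((T^m)'(x))\},$$

where the $s_i$ are singular values. By Oseledets' theorem and (H1), the logarithm of this product, divided by $m$, converges boundedly to $h$. Given $\delta>0$, we can therefore fix $m$ such that $E(\ln\mathcal N_m-mh)_+\le\delta m$ for all small $\varepsilon$.

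Choose an initial cube uniformly among the $O(e^{DL})$ cubes meeting $X$. Advance $m$ steps at a time, choosing uniformly among the possible successors. End each stretch of $d$ steps with a shorter step if necessary. At each sample time, choose uniformly among the $O(1)$ sample values compatible with the current cube.

Let $\pi$ be the resulting law of the samples. The expectation in the lemma is at most $\delta nd+O(1)$. Since $\delta$ is arbitrary, the claim follows. □

## Appendix B. Proof of Independence

We use the following elementary fact. A Gaussian variable with variance bounded below has, modulo any $r\le1$, density at most $C/r$.

### B.1. Independence at Coarse Resolution

**Lemma B1.** *Fix $0<\chi'<\chi$. Put $b_k=\lfloor\chi'k/\ln2\rfloor$, $Y_k=\lfloor2^{b_k}f(x_{-k})\rfloor$ and $Y_{\ge d}=(Y_k)_{k\ge d}$. For almost every $f$, the variable $f(x_0)$ has a density. Moreover, as $d\to\infty$:*

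- **(a)** *$Y_{\ge d}$ agrees with an $\mathcal F_0$-measurable variable with probability tending to one.*
- **(b)** *$\beta(f(x_0);Y_{\ge d})\to0$.*

**Proof.** At any point of $X$, each directional derivative of $f$ is a nondegenerate Gaussian. By Fubini, for almost every $f$, the derivative along the manifold in (H2b) is almost surely nonzero at $x_0$. Hence $f(x_0)$ has a conditional density given $\mathcal F_0$.

Its conditional densities given $\mathcal F_{-l}$ form a reverse martingale in $L^1(\mathbb R)$. The tail is trivial, so

$$\beta(f(x_0);\mathcal F_{-l})\to0\qquad(l\to\infty).\tag{B1}$$

Take $\chi'<\chi''<\chi$. For each orbit,

$$P_f\bigl(\operatorname{dist}(f(x_{-k}),2^{-b_k}\mathbb Z)\le e^{-\chi''k}\bigr)\le Ce^{-(\chi''-\chi')k}.$$

Thus, for almost every $f$, almost every orbit avoids these events for all large $k$.

Fix $l\ge0$ and take a conditionally independent copy of the orbit given $\mathcal F_{-l}$. By (H2c), the two copies have equal $Y_k$ for all large $k$, almost surely. Therefore the largest atom of the conditional law of $Y_{\ge d}$ has expected mass tending to one.

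For $l=0$ this proves (a). For general $l$ it gives

$$\limsup_{d\to\infty}\beta(f(x_0);Y_{\ge d})\le\beta(f(x_0);\mathcal F_{-l}).$$

Now (B1) proves (b). □

The dyadic quantizers are nested, so $\beta(b,d)$ increases with $b$. It suffices to prove Theorem 1(i) for

$$b=\Bigl\lfloor\frac{dh}{(1+\eta)\ln2}\Bigr\rfloor,\qquad d\to\infty.$$

If $h=\lambda$, there is one positive exponent and $\chi=h$. With $\chi'=h/(1+\eta)$, the past $Z_{<0}$ is a function of $Y_{\ge d}$. Lemma B1 finishes this case.

### B.2. Conditional Laws When There Are Several Positive Exponents

Assume now that $h>\lambda$. Choose $h'<h$, $\lambda'>\lambda$ and $1<\theta<2$ such that

$$\theta\le h'/\lambda',\qquad\theta L\le dh'.\tag{B2}$$

Use the symbols of Lemma A2. Set $\chi'=\chi/2$ and fix an integer $m\ge h/\chi'$, so that $b\le b_{md}$. By Lemma B1(a) and stationarity,

$$Z_{\le0}\text{ agrees with an }\mathcal F_{md}\text{-measurable variable with probability }1-o(1).\tag{B3}$$

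Fix $n$. Let $U_i$ be the cube containing $u_i$ in a fixed dyadic generation. By (A3), this generation can be chosen so that, for every $d$, the event

$$\mathcal E=\{3U_0,\dots,3U_{n+m}\text{ are pairwise disjoint}\}$$

has probability at least $1-1/n$. Let $S$ generate $\mathcal F_{md}\vee\sigma(U_0,\dots,U_{n+m})$. This variable does not depend on $f$.

For $0\le j<n$, define

$$B_j=\omega_{[jd,(j+1)d)},\qquad B_{>j}=(B_{j+1},\dots,B_{n-1}),$$

$$S_j=(S,Z_0,\dots,Z_{j-1}),\qquad a_j=I(B_j;S_j\mid B_{>j}).$$

For rational $\tau\in[0,1)$, write $Z_i^\tau=\lfloor2^{\lfloor\tau b\rfloor}f(u_i)\rfloor$ and put

$$W=(S_j,B_{>j},Z_{j+1}^\tau,\dots,Z_{j+m}^\tau).$$

Let $\nu_W$ be the conditional law of $u_j$ given $W$. We measure its concentration near $u_j$ by

$$A=\max\Bigl\{1,\ \sup_{r\ge\varepsilon}r^{-\theta}\nu_W(\mathbb B(u_j,r))\Bigr\}.$$

Note that $0\le\ln A\le2L$.

**Lemma B2.** *We have $E\ln A\le a_j+m\tau L+o(L)$.*

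**Proof.** For $0\le k\le d$, consider the realized first $k$ symbols of $B_j$. Let $p_k$, $\bar p_k$ and $p_k^*$ be their conditional probabilities given $W$, given $B_{>j}$ and given $\omega_{\ge jd+k}$, respectively. Both $W$ and $\omega_{\ge jd+k}$ determine $B_{>j}$. Hence

$$E\frac{p_k/\bar p_k}{p_d/\bar p_d}\le1,\qquad E\frac{\bar p_k}{p_k^*}\le1.$$

For the first inequality, condition on $W$ and the first $k$ symbols, and sum over the remaining symbols. For the second, condition on $\omega_{\ge jd+k}$ and sum over words.

Define

$$\xi=\ln\sum_{k=0}^d\frac{p_k}{\bar p_k}+\ln\sum_{k=0}^d\frac{\bar p_k}{p_k^*}\ge0.$$

Since $E\ln(p_d/\bar p_d)=I(B_j;W\mid B_{>j})$, Jensen's inequality gives

$$E\xi\le I(B_j;W\mid B_{>j})+2\ln(d+1)\le a_j+m\tau L+o(L).$$

Lemma A2(b) gives $p_k\le e^{\xi+\Gamma(u_j)-h'k}$. For $\varepsilon\le r\le1$, Lemma A2(a) gives $\nu_W(\mathbb B(u_j,r))\le p_k$ with

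$$k=\min\Bigl\{d,\ \Bigl\lfloor\frac{\ln(1/r)-\Gamma(u_j)}{\lambda'}\Bigr\rfloor_+\Bigr\}.$$

By (B2), it follows that $\ln A\le\xi+\min\{C(1+\Gamma(u_j)),2L\}$. The last term has expectation $o(L)$ by dominated convergence. □

### B.3. Projection of the Conditional Laws

For rational $\sigma\in(0,1)$, let $\widetilde Z_j$ be $Z_j$ with its last $b-\lfloor\sigma b\rfloor$ bits replaced by fresh uniform bits.

**Lemma B3.** *For almost every $f$,*

$$H(Z_j\mid W)\ge L-\theta^{-1}E\ln A-L/n-o(L),\tag{B4}$$

$$\operatorname{TV}\bigl((W,Z_j),(W,\widetilde Z_j)\bigr)\le\frac{2E\ln A}{(\theta-1)\sigma L}+\frac1n+o(1).\tag{B5}$$

**Proof.** Fix one of the finitely many values of $(U_0,\dots,U_{n+m})$ allowed by $\mathcal E$, and put $\Omega=U_j$. Condition on all coefficients in (1) except $v=(v_\Omega^0,v_\Omega)$.

On this part of the orbit space, $W$ does not depend on $v$, because all the other sampled points lie outside $3\Omega$. The cube labels are part of $W$, so $\nu_W$ and $A$ do not depend on $v$ either. For $x,y\in\Omega$, the difference $f(x)-f(y)$ is Gaussian with standard deviation $c_\Omega|x-y|$.

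Let $p$ be the conditional probability of the realized $Z_j$ given $W$. Summing over dyadic radii $r\ge\varepsilon$ gives

$$E_vp\le C\int\min\Bigl\{1,\frac{\varepsilon}{|u_j-y|}\Bigr\}\,d\nu_W(y)\le C\sum_r\frac\varepsilon r\min\{1,Ar^\theta\}\le C\varepsilon A^{1/\theta}.$$

By Markov's inequality and Borel–Cantelli, almost every $f$ satisfies

$$E\Bigl[1_{\mathcal E}\frac{p}{\varepsilon A^{1/\theta}}\Bigr]\le d^2$$

for all large $d$. Since $H(Z_j\mid W)\ge E[-1_{\mathcal E}\ln p]$, Jensen's inequality proves (B4).

For (B5), put $\varepsilon_0=2^{-\lfloor\sigma b\rfloor}$ and $A_0=e^{(\theta-1)\sigma L/2}$. Let $\nu'$ be the restriction of $\nu_W$ to the points where $A\le A_0$. Let $g_\varepsilon$ and $g_{\varepsilon_0}$ be the histogram densities of $f_*\nu'$ on the two dyadic grids. The second is an orthogonal projection of the first. Therefore

$$\|g_\varepsilon-g_{\varepsilon_0}\|_2^2=\|g_\varepsilon\|_2^2-\|g_{\varepsilon_0}\|_2^2.$$

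This nonnegative quantity is $\varepsilon_0$-periodic in the constant added to $f$ on $\Omega$. Its average over $v_\Omega^0$ is thus at most $C$ times its uniform average over one period. That average equals

$$\iint(\Lambda_\varepsilon-\Lambda_{\varepsilon_0})(f(x)-f(y))\,d\nu'(x)\,d\nu'(y),\qquad\Lambda_t(z)=\frac1t\Bigl(1-\frac{|z|}t\Bigr)_+.$$

Now average over $v_\Omega$. With $r=|x-y|$, the density of $f(x)-f(y)$ is at most $C/r$ and has Lipschitz constant at most $C/r^2$. Both kernels are probability densities supported in $[-\varepsilon_0,\varepsilon_0]$ and bounded by $1/\varepsilon$. The averaged integrand therefore has absolute value at most

$$C\min\{1/\varepsilon,\ 1/r,\ \varepsilon_0/r^2\}.$$

For $\nu'$-almost every $x$, we have $\nu'(\mathbb B(x,r))\le A_0r^\theta$ whenever $r\ge\varepsilon$. Since $1<\theta<2$, dyadic summation gives

$$E_v\|g_\varepsilon-g_{\varepsilon_0}\|_2^2\le CA_0\varepsilon_0^{\theta-1}\le Ce^{-(\theta-1)\sigma L/2}.$$

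This is summable in $d$. The range of $f$ on $X$ is bounded, so $E[1_{\mathcal E}\|g_\varepsilon-g_{\varepsilon_0}\|_1]\to0$ for almost every $f$.

Replacing the fine histogram by the coarse one is exactly the resampling that defines $\widetilde Z_j$. The discarded mass is at most $1/n+P(A>A_0)$. Markov's inequality for $\ln A$ proves (B5). □

The parameters $n,j,\tau,\sigma$ range over a countable set, so one null set of observables serves for all of them.

### B.4. Contraction of Information

Put $J_j=I(S_j;B_j,\dots,B_{n-1})$, with $J_n=0$. The chain rule gives

$$J_{j+1}=J_j-a_j+I(Z_j;B_{>j}\mid S_j).$$

Use Lemma B2 and (B4) with $\tau=0$. Since $H(Z_j)\le L+O(1)$,

$$I(Z_j;B_{>j}\mid S_j)\le H(Z_j)-H(Z_j\mid W)\le a_j/\theta+L/n+o(L).$$

Summing over $j$ yields

$$(1-1/\theta)\sum_{j<n}a_j\le J_0+L+o(L).\tag{B6}$$

The process $(\omega_i,\zeta_i)$ has entropy rate at most $h$, while $H(\zeta_{[0,k)}\mid\mathcal F_0)=kh$. Hence

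$$I(\mathcal F_0;\omega_{[0,k)})\le H((\omega,\zeta)_{[0,k)})-kh=o(k).$$

The variable $S$ adds at most $mdh+O(1)$ nats to $\mathcal F_0$, so $J_0\le mdh+o(L)$. By (B6), for each large $d$ some $j<n$ satisfies $a_j\le C_1L/n$. Here $C_1$ is independent of $n$.

Apply Lemma B2 and (B5) at this index. By (B3), the whole past $Z_{<j}$ agrees with a function of $W$ with probability $1-o(1)$. Shift the index to zero and then let $n\to\infty$. We obtain

$$\limsup_{d\to\infty}\operatorname{TV}\Bigl((Z_{<0},Z_0,Z_1^\tau,\dots,Z_m^\tau),\ (Z_{<0},\widetilde Z_0,Z_1^\tau,\dots,Z_m^\tau)\Bigr)\le\frac{2m\tau}{(\theta-1)\sigma}.\tag{B7}$$

### B.5. Completion of the Proof of Theorem 1(i)

Take a rational $0<\gamma<1/(2m)$ and put $\tau_i=\gamma^i$. For $0\le i\le m$, define

$$\Xi_i=(Z_{\le i},Z_{i+1}^{\tau_{i+1}},\dots,Z_m^{\tau_m}).$$

For $1\le i\le m$, apply (B7) at index $i$ with $\sigma=\tau_i$ and $\tau=\tau_{i+1}$. It shows that $\Xi_i$ is within $2m\gamma/(\theta-1)+o(1)$ of $\Xi_{i-1}$ with uniform bits appended to coordinate $i$. Consequently, $\Xi_m=Z_{\le m}$ is within $2m^2\gamma/(\theta-1)+o(1)$ of $\Xi_0$ with independent uniform bits appended to coordinates $1,\dots,m$.

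The last coordinate of $\Xi_0$ is a function of $f(u_m)$. For large $d$ we have $b\le b_{md}$ and $\gamma b\le b_d$. All the other coordinates are therefore functions of $Y_{\ge d}$, shifted to time $md$. By Lemma B1(b), the last coordinate is asymptotically independent of them. Appending independent bits preserves this property.

A joint law within $\delta$ of a product law has $\beta\le3\delta$. Thus

$$\limsup_{d\to\infty}\beta(b,d)\le\frac{6m^2\gamma}{\theta-1}.$$

Let $\gamma\to0$. □

## Appendix C. Proofs of Reconstruction, Sharpness and the Entropy Formula

**Proof of Theorem 1(ii).** Fix a large $n$. Since $\lambda\le h$, we can choose $h'<h$ and $\lambda'>\lambda$ with

$$h'/\lambda'\ge1-\eta,\qquad n(h-h')\le h,\qquad(1-\eta)\lambda'\le(1-7\eta/8)h.$$

Let $\mathcal E$ be the event that $u_0,\dots,u_{n-1}$ lie in $G=\{\Gamma\le g\}$ and have mutual distances above $\rho$. By (A3), choose $g$ and $\rho>0$ so that $P(\mathcal E)\ge1-1/n$ for every $d$. Let $\nu$ be the law of $u=(u_0,\dots,u_{n-1})$ given $\mathcal E$. Write $Z(u)$ for its vector of samples.

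For two such tuples $u,u'$, put

$$r_j=\min_i|u'_j-u_i|,\qquad t_j=\max\{1,r_j/\varepsilon\}.$$

We claim that

$$P_f(Z(u)=Z(u'))\le C\prod_jt_j^{-1}.\tag{C1}$$

Choose a dyadic generation whose triples have diameter below $\rho$, and let $\Omega_j$ contain $u'_j$. The triple $3\Omega_j$ contains no other $u'_l$ and at most one $u_i$. Ignore indices with $r_j=0$.

If the triple contains $u_i$, take the affine function that vanishes at $u_i$ and has unit gradient toward $u'_j$. Otherwise take the constant function 1. After multiplication by $\psi_{\Omega_j}$, this function vanishes at every $u_i$ and at every $u'_l$ with $l\ne j$. Its value at $u'_j$ is at least $cr_j$.

These functions correspond to orthogonal directions among the Gaussian coefficients. Condition on the orthogonal complement. The values $f(u_i)$ are then fixed, while the $f(u'_j)$ are independent Gaussians with standard deviations at least $cr_j$. This proves (C1).

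Consider

$$\mathcal I=\iint1_{\{Z(u)=Z(u')\}}\prod_jt_j^\eta\,d\nu(u)\,d\nu(u').$$

For fixed $u$, divide the $u'$ integral according to the nearest indices and the dyadic sizes of $\max\{r_j,\varepsilon\}$. There are $O(b^n)$ classes. By (C1) and (A2), a coordinate of size $r\ge\varepsilon$ contributes at most

$$C(\varepsilon/r)^{1-\eta}\max\{r^{1-\eta},e^{-dh'}\}\le Ce^{-dh'}.$$

Here we used $dh'\le(1-\eta)L$. Therefore $E_f\mathcal I\le Cb^ne^{-ndh'}$. There are $O(b)$ admissible values of $d$. By Borel–Cantelli, almost every $f$ satisfies

$$\mathcal I\le b^{n+3}e^{-ndh'}$$

for all large $b$ and all those $d$.

Now draw $u\sim\nu$, and let $u'$ be a conditionally independent copy given $Z(u)$. If $p$ is the probability mass function of $Z(u)$, then $\mathcal I=E[p(Z(u))\prod_jt_j^\eta]$. Since $P(\mathcal E)\ge1/2$, Lemma A3 gives $H(Z(u))\le DL+ndh+o(L)$. Jensen's inequality yields

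$$\eta\sum_jE\ln t_j\le H(Z(u))-ndh'+o(L)\le(D+2)L$$

for large $b$. Some index $j$ therefore satisfies

$$P(r_j>\varepsilon^{1-\eta/4})\le\frac{4(D+2)}{\eta^2n}.$$

Suppose that $u'_j$ is within $\varepsilon^{1-\eta/4}$ of $u_i$ for some $i\ne j$. Then $|f(u_i)-f(u_j)|\le\varepsilon^{1/2}$ for large $b$. For two $\rho$-separated points, this inequality has $P_f$-probability $O(\varepsilon^{1/2})$. This bound is summable over the pairs $(b,d)$. For almost every $f$, the $\nu$-probability of the inequality thus tends to zero uniformly.

The point $u'_j$ is a randomized function of the samples. Choosing its best value for each sample vector gives a deterministic estimator $\hat u_j\in X$. Under the original law,

$$P(|\hat u_j-u_j|>\varepsilon^{1-\eta/4})\le\frac{4(D+2)}{\eta^2n}+\frac1n+o(1).$$

Outside this event, Lemma A1 gives

$$\max_{k<d}|T^k\hat u_j-T^ku_j|\le C(u_j)e^{\lambda'd}\varepsilon^{1-\eta/4}\le C(u_j)\varepsilon^{5\eta/8}.$$

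The right side is at most $\varepsilon^{\eta/2}$ with probability $1-o(1)$. Choose $n$ large in terms of $\alpha$, and shift $j$ to zero. □

**Proof of Theorem 1(iii).** Suppose $dh\le(1-\eta)L$ and $n>D/\eta$. By Lemma A3, the sample vector lies with probability tending to one in a set of size $e^{(n-\delta)L}$, for some $\delta>0$. The corresponding quantizer cells have total volume at most $e^{-\delta L}$. Since $f(x_0)$ has a density, their probability under the product law tends to zero. Thus $\Delta_n\to1$.

Next, take the partition of Lemma A2, with entropy rate $h_\omega>h'$. The standard inequality for entropy rates gives

$$dh_\omega\le\bar H(b,d)+\sum_{k<d}H\bigl(\omega_k\mid(Z_j)_{j\in\mathbb Z}\bigr).$$

The partition has null boundaries, so a small average estimation error gives a small average probability of a wrong symbol. By Fano's inequality and concavity, there is $c(h')>0$ such that

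$$\frac1d\sum_{k<d}E|\hat x_k-x_k|<c(h')\quad\Longrightarrow\quad\bar H(b,d)\ge dh'.\tag{C2}$$

Choose $h'>h/(1+\eta)$. In the range of (i), the conclusion of (C2) contradicts $\bar H\le L+O(1)$ for large $b$. □

**Proof of Theorem 1(iv).** The upper bound $\bar H\le\min\{L+O(1),dh\}$ is immediate. If $dh\le L/2$, part (ii) with $\eta=1/2$ and (C2) give the matching lower bound.

If $dh>L/2$, let $b'\le b$ be the largest integer with $(1+\eta)b'\ln2\le dh$. Then $b'\to\infty$. At this resolution one sample has entropy $(1-o(1))b'\ln2$, because $f(x_0)$ has a density. Part (i) and the continuity bound for entropy in total variation give

$$\bar H(b,d)\ge\bar H(b',d)\ge(1-o(1))b'\ln2-Cb'\beta(b',d)-\ln2=(1-o(1))b'\ln2.$$

Let $\eta\to0$ through a countable sequence. □

## Appendix D. Proof of Lemma 1

The angles $Q\phi_j$ modulo $2\pi$ determine all the later samples. The entropy rate is therefore at least the conditional entropy of the first sample given these angles. By Jensen's inequality, this is at least $-\ln p$, where $p$ is the probability that two conditionally independent first samples agree.

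The second copy has angles $\phi_j+2\pi l_j/Q$, where the $l_j$ are independent and uniform on $\{0,\dots,Q-1\}$. Given the $l_j$, the difference of the unquantized samples has the law of

$$\sum_{j\le k}a_j\sin\phi_j,\qquad a_j=|2w_j\sin(\pi l_j/Q)|.$$

Put $a=\max_ja_j$. We claim that

$$P\Bigl(\Bigl|\sum_ja_j\sin\phi_j\Bigr|\le\varepsilon\Bigr)\le C(b+1)\min\{1,\varepsilon/a\}.\tag{D1}$$

We may assume $a>4\varepsilon$. Suppose first that every coefficient other than the largest is at most $a/(2K)$, and condition on the corresponding angles. The remaining term must fall in an interval of length $2\varepsilon$ inside $[-3a/4,3a/4]$. Its density there is at most $C/a$.

Otherwise two coefficients are comparable to $a$. The characteristic function of $\sin\phi$ is the Bessel function $J_0$, and $|J_0(t)|\le\min\{1,C|t|^{-1/2}\}$. Esseen's inequality [21] bounds the probability of an interval of length $2\varepsilon$ by $C\varepsilon$ times the integral of the modulus of the characteristic function over $[0,1/\varepsilon]$. In our case this is at most

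$$C\varepsilon\int_0^{1/\varepsilon}\min\Bigl\{1,\frac C{at}\Bigr\}\,dt\le C(b+1)\frac\varepsilon a.$$

This proves (D1).

Finally, $P(a\le r)\le C(r+1/Q)^k$. Summing (D1) over dyadic $r$ between $\varepsilon$ and a constant gives

$$p\le C(b+1)\sum_r\frac\varepsilon r(r^k+Q^{-k})\le C(b+1)^2(\varepsilon+Q^{-k}).$$

Taking logarithms proves the lemma. □
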